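# Convergence Rates for Slice Matching with Arbitrary Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slice matching moves a source distribution towards a target by solving one-dimensional transport problems along random orthonormal bases. Its known convergence rates require a Gaussian target. We show that if the target is introduced gradually, along an explicit interpolation, the scheme has a polynomial rate for every source of finite entropy and every target with a moment of order greater than two. For compactly supported targets, accuracy ε in Wasserstein distance takes $\varepsilon^{-O(d)}$ iterations. No method based on random projections can improve the order of this exponent. The proof replaces density bounds on the iterates by an inequality in which the error is paid for by the entropy that the scheme dissipates. For a dense class of smooth targets we also treat all constant step sizes up to the unit step of Iterative Distribution Transfer, and obtain the rate $1/K$ in Kullback–Leibler divergence after $K$ iterations.

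## 1. Introduction

Generative modeling and color transfer both ask for a map that turns one probability distribution into another. Optimal transport provides such a map, but it is cheap to compute only in dimension one.

**Slice matching.** The Iterative Distribution Transfer (IDT) algorithm of Pitié et al. (2007) draws a random orthonormal basis, matches the $d$ marginals of the current distribution to those of the target, and repeats. With a step size, it becomes the slice-matching scheme, a stochastic gradient descent on the Sliced-Wasserstein loss (Li et al., 2023). This loss is not geodesically convex, and it has critical points other than the target.

**Fixed targets and interpolations.** These critical points are a real obstruction. Choi and Seo (2026) give smooth positive densities in the plane for which the Sliced-Wasserstein flow never approaches its target. We therefore keep the update and let the target move along a path, as in tempering and diffusion models. The difficulty is quantitative. Reaching an arbitrary target within ε requires a path whose velocity has derivatives of size $\mathrm{poly}(1/\varepsilon)$, and a Grönwall argument exponentiates this quantity.

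**Related works.** For the standard Gaussian target, relative entropy decreases at each step (Chen and Gopinath, 2000; Pitié et al., 2007; Bonnotte, 2013). Cozzi and Santambrogio (2025) use entropy to prove convergence of the flow to this target, and Draxler et al. (2023) study the dependence on dimension for Gaussian inputs. For general targets, Li et al. (2023) prove convergence assuming that no spurious critical point is met, and Vauthier (2026) proves that particle descent converges to a critical point for several classes of targets. Ito and Dong (2026) steer between Gaussians by sliced feedback.

Our starting point is Thurin, Boyer and Nadjahi (2026). For steps $(k+1)^{-\alpha}$, a Gaussian source and an isotropic Gaussian target, they give the rates $k^{-(1-\alpha-\epsilon)}$ for $\alpha<2/3$ and $k^{-(2\alpha-1)}$ for $\alpha>2/3$. Their Łojasiewicz inequality for other targets needs two-sided density bounds on the iterates, which they identify as the main obstacle. They leave open non-elliptic distributions and the behavior of large steps. Adding diffusion provides density bounds (Liutkus et al., 2019; Chizat et al., 2025), but the output is then no longer a transport map, and the general annealing rate is logarithmic (Chizat, 2022).

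**Contributions.**

1. Theorem 1 gives the rate $K^{-c(1-\alpha)/d}$ for $W_2^2$, with $c$ an absolute constant, for *every* compactly supported target. The target may be discrete, singular or disconnected. No noise is added. To our knowledge, no rate was known for slice matching with a general target.
2. Proposition 2 shows that an exponent of order $1/d$ is optimal.
3. Theorem 3 gives the rate $1/K$ in relative entropy for IDT along any regular path. It also shows that IDT with a fixed regular target is locally stable.

Our combination of a weak distance with an entropy is in the spirit of the modulated energy and modulated free energy methods (Serfaty, 2020; Bresch et al., 2019).

**Structure.** Sections 2 and 3 set up the scheme and its one-step inequalities. Section 4 treats arbitrary targets and Section 5 treats constant steps. Proofs are in the appendices.

**Notation.** Throughout, $d\ge2$. We identify measures with their densities. $\mathcal N$ and $g$ are the standard Gaussians on $\mathbb R^d$ and $\mathbb R$, $\mathbb B_R$ is the centered closed ball of radius $R$, and $\mathrm M_q(\sigma)=\int|x|^q\,d\sigma$. The image of $\sigma$ under $x\mapsto\theta\cdot x$ is $\sigma^\theta$, and $d\theta$ is the uniform probability on the sphere. $\|\cdot\|_\sigma$ is the norm of $L^2(\sigma)$. Unless stated otherwise, the constants $C$, $c_d$ and those implicit in $\lesssim$ depend only on $d$.

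## 2. Background on the Slice-Matching Scheme

**Slice-matching maps and scheme.** Let $\sigma$ be absolutely continuous and let $\nu$ be a target. Let $T_\theta$ be the monotone map from $\sigma^\theta$ to $\nu^\theta$, and set $e_\theta(y)=T_\theta(y)-y$. For an orthonormal basis $P=[\theta_1,\dots,\theta_d]$ and $\gamma\in(0,1]$, one step is

$$\sigma'=(\mathrm{Id}+\gamma n_P)_\sharp\sigma,\qquad n_P(x)=\sum_{i=1}^d e_{\theta_i}(\theta_i\cdot x)\,\theta_i. \tag{1}$$

The iterate $\sigma_{k+1}$ is obtained from $\sigma_k$ by (1), with step $\gamma_k$, target $\mu_k$ and a fresh Haar-distributed basis. The usual scheme has $\mu_k\equiv\mu$.

**Loss and entropies.** We use

$$\mathscr F=\frac d2\int W_2^2(\sigma^\theta,\nu^\theta)\,d\theta,\qquad \mathscr S=d\int \mathrm{KL}(\sigma^\theta|\nu^\theta)\,d\theta,\qquad \mathscr H(\sigma)=\mathrm{KL}(\sigma|\mathcal N).$$

The mean displacement $V(x)=\mathbb E_P\,n_P(x)=d\int e_\theta(\theta\cdot x)\,\theta\,d\theta$ is minus the Wasserstein gradient of $\mathscr F$.

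**Regular paths.** Fix $R\ge1$ and $B\ge 2$.

**Definition.** A smooth vector field $v$ is *$B$-admissible* if it vanishes outside $\mathbb B_R$ and $|\partial^av|\le B^{1+|a|}$ for $|a|\le d+2$.

A smooth probability density $\nu$ is *$B$-regular* if $\nu=\mathcal N$ outside $\mathbb B_R$, $\nu\ge1/B$ on $\mathbb B_{R+4}$, and $w:=\nabla\log(\nu/\mathcal N)$ is $B$-admissible.

A smooth path $(\nu_t)_{t\in[0,1]}$ of $B$-regular densities is *$B$-regular* if, for some $B$-admissible fields $v_t$,

$$\partial_t\nu_t+\operatorname{div}(\nu_tv_t)=0,\qquad \partial_t\nu_t\ge-\beta\nu_t,\qquad \beta:=d\log B. \tag{2}$$

*Regular* means $B$-regular for some $B$ and $R$.

Every smooth positive density equal to $\mathcal N$ outside a ball is regular, and these densities are dense for $W_2$. The segment between two of them is a regular path, because a smooth compactly supported function of integral zero is the divergence of a smooth compactly supported field.

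## 3. Preliminary Analysis: Descent and Entropy

In this section $\nu$ is regular and $\mathscr H(\sigma)<\infty$.

**Lemma 1** (Li et al., 2023, Lemma A.1). $\ \mathbb E\,\mathscr F(\sigma',\nu)\le(1+\gamma^2)\mathscr F(\sigma,\nu)-\gamma\|V\|_\sigma^2$.

The next lemma is the classical Gaussianization argument. We keep $\mathcal N$ as the reference measure even when it is not the target.

**Lemma 2.** Let $u_\theta=\log(\nu^\theta/g)$. Then $\mathscr H(\sigma')<\infty$ and

$$\mathbb E\,\mathscr H(\sigma')\le\mathscr H(\sigma)-\gamma\mathscr S+\gamma d\iint u_\theta\,d(\nu^\theta-\sigma^\theta)\,d\theta .$$

**Proposition 1.** Let $\gamma_k=(k+1)^{-\alpha}$ with $\alpha\in[1/2,1)$, let $K\ge2$, and let $\mu_k=\mathcal N$ for $k<K$. Then

$$\mathbb E\,\mathscr H(\sigma_K)\le\mathscr H(\sigma_0),\qquad \mathbb E\,\mathscr F(\sigma_K,\mathcal N)\lesssim\mathscr H(\sigma_0)\,K^{-(1-\alpha)}.$$

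## 4. Convergence Analysis for Arbitrary Targets

### 4.1 Main result

Given a path with $\nu_0=\mathcal N$ and a horizon $K\ge2$, we use the schedule

$$\gamma_k=(k+1)^{-\alpha},\qquad \mu_k=\begin{cases}\mathcal N,&k<K,\\ \nu_{(k+1-K)/K},&K\le k<2K.\end{cases} \tag{3}$$

Let $\mu$ be supported in $\mathbb B_1$. For $s\in(0,1/2]$, put $R=3+2\sqrt{\log(1/s)}$. Let $\chi$ and $\zeta$ be smooth radial cutoffs with

$$\mathbf 1_{\mathbb B_{R-1}}\le\chi\le\mathbf 1_{\mathbb B_R},\qquad \mathbf 1_{\mathbb B_1}\le\zeta\le\mathbf 1_{\mathbb B_2},$$

whose derivatives are bounded independently of $s$. Let $Z=\int\chi\,d\mathcal N$, and let $\kappa$ be the probability density proportional to $\zeta(x)(s^2+|x|^2)^{-(d+1)/2}$. Our path is

$$\nu_t=(1-p(t)\chi)\,\mathcal N+p(t)Z\,\mu*\kappa,\qquad p(t)=1-s^{t^d}. \tag{4}$$

It transfers the bulk of the Gaussian to a smoothed copy of $\mu$. The slice $\nu_t^\theta$ depends on $\mu$ only through $\mu^\theta$, so each iteration uses the same information about the target as in the usual scheme.

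**Theorem 1.** Let $\alpha\in[1/2,1)$ and $c=1/1700$. Let $\mu$ be any probability measure on $\mathbb B_1$, and let $\mathscr H(\sigma_0)<\infty$. Run the schedule (3) on the path (4), with $s=\frac12K^{-c(1-\alpha)/d}$. Then

$$\mathbb E\,W_2^2(\sigma_{2K},\mu)\le C\,(1+\mathscr H(\sigma_0))\,K^{-c(1-\alpha)/d}.$$

The constant $C$ depends only on $d$. We have not optimized $c$.

**Corollary 1.** Let $\mathrm M_q(\mu)<\infty$ for some $q>2$, and put $b=c(1-\alpha)/d$. Project $\mu$ onto the ball of radius $K^{b/q}$, and run the scheme of Theorem 1 rescaled to that ball. Then

$$\mathbb E\,W_2^2(\sigma_{2K},\mu)\lesssim\big(\log K+\mathscr H(\sigma_0)+\mathrm M_q(\mu)\big)K^{-b(1-2/q)}.$$

The dependence of the exponent on $d$ cannot be avoided.

**Proposition 2.** Let $\theta_1,\dots,\theta_M$ be random directions whose law does not depend on $\mu$. Let $\hat\mu$ be any estimator, possibly randomized, based on these directions and on $\mu^{\theta_1},\dots,\mu^{\theta_M}$. There is a density $\mu$ on $\mathbb B_1$ such that $\mathbb E\,W_1(\hat\mu,\mu)\ge c_dM^{-6/(d-1)}$.

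Our scheme reads $M=Kd$ slices of $\mu$. Its worst-case iteration complexity is therefore $\varepsilon^{-\Theta(d)}$.

### 4.2 Step 1: From regular paths to rates

Theorem 1 follows from the next two statements.

**Theorem 2.** Let $(\nu_t)$ be a $B$-regular path with $\nu_0=\mathcal N$, and let $\alpha\in[1/2,1)$. Under the schedule (3),

$$\mathbb E\,\mathscr F(\sigma_{2K},\nu_1)\lesssim B^{252d}\,(1+\mathscr H(\sigma_0))\,K^{-(1-\alpha)}.$$

**Proposition 3.** The path (4) is $B$-regular with $B=Cs^{-6}$, and $W_2^2(\nu_1,\mu)\lesssim s$.

For a fixed regular target, the exponent of $K$ in Theorem 2 does not depend on the dimension. For arbitrary targets, what matters is that the dependence on $B$ is polynomial.

### 4.3 Step 2: A static inequality without density bounds

Moving the target with velocity $v$ changes the loss at a rate close to $\int V\cdot v\,d\nu$. The descent lemma, however, controls $V$ only in $L^2(\sigma)$. If $\sigma$ has holes, $V$ can vanish on its support while $\int V\cdot v\,d\nu\ne0$. The following inequality charges this discrepancy to the sliced entropy, with a small coefficient.

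**Proposition 4.** There is a threshold $\mathscr F_*=c_dB^{-242d}$ with the following property. Let $\nu$ be $B$-regular, and let $\sigma$ satisfy $\mathscr H(\sigma)<\infty$, $\mathrm M_4(\sigma)\lesssim B$ and $\mathscr F(\sigma,\nu)\le\mathscr F_*$. Then, for every $B$-admissible $v$,

$$\Big|\int V\cdot v\,d\nu\Big|\le CB\,\|V\|_\sigma+\frac{\mathscr S}{8B^2}.$$

The hypothesis requires only weak closeness: $\sigma$ and $\nu$ may be almost mutually singular. In the proof, the low frequencies of $V$ are recovered from its values on the support of $\sigma$. At high frequencies, both $V$ and $\sigma-\nu$ are controlled by $\sqrt{\mathscr S}$ with half a derivative to spare.

### 4.4 Step 3: Propagating closeness along the trajectory

We apply Proposition 4 twice, to the velocity $v_t$ and to the field $w$.

**Proposition 5.** Let $\nu=\nu_t$ lie on a $B$-regular path. Under the assumptions of Proposition 4,

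$$\partial_t\mathscr F(\sigma,\nu_t)\le CB\|V\|_\sigma+\frac{\mathscr S}{8B^2}+4\beta\mathscr F, \tag{5}$$

$$\mathbb E\,\mathscr H(\sigma')\le\mathscr H(\sigma)-\frac\gamma2\mathscr S+C\gamma\big(B\|V\|_\sigma+B^2\mathscr F\big). \tag{6}$$

The factors $B^{-2}$ in (5) and $B^2$ in (6) balance in the Lyapunov function $\mathscr F+\mathscr H/(B^2K^{1-\alpha})$. The only quantity left to exponentiate is $\beta=d\log B$.

## 5. Convergence Analysis for Constant Step Sizes

For $\gamma=1$, Lemma 1 gives no descent. Regular targets can still be reached, in a stronger sense and at a faster rate.

**Theorem 3.** Let $(\nu_t)$ be a regular path, let $\int e^{|x|}d\sigma_0\le M$, and let $\gamma_k\equiv\gamma\in(0,1]$. There is a constant $C_*$, depending only on the path and on $M$, such that the following hold.

(i) With $\mu_k=\nu_{(k+1)/K}$,

$$\mathbb E\min\{1,\mathrm{KL}(\sigma_K|\nu_1)\}\le C_*\Big(\mathrm{KL}(\sigma_0|\nu_0)+\frac1{\gamma K}\Big).$$

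The same bound holds for $\mathbb E\,W_2^2(\sigma_K,\nu_1)$ and for $\mathbb E\|\sigma_K-\nu_1\|_{L^1}^2$.

(ii) With the fixed target $\mu_k\equiv\nu_0$, with probability at least $1-C_*\mathrm{KL}(\sigma_0|\nu_0)$ we have $\sum_k\mathscr S(\sigma_k,\nu_0)<\infty$ and $W_2(\sigma_k,\nu_0)\to0$.

In particular, let $\nu$ be regular and run IDT from $\mathcal N$ along the mixtures $(1-t)\mathcal N+t\nu$. Its last iterate satisfies $\mathrm{KL}(\sigma_K|\nu)=O(1/K)$ in probability.

The proof corrects the relative entropy by finitely many squared generalized moments.

**Proposition 6.** Fix a regular path and $M<\infty$. There are $r_0>0$, finitely many smooth functions $\varphi_j$ with bounded derivatives, and smooth weights $\vartheta_j\ge0$ such that

$$L_t(\sigma)=\mathrm{KL}(\sigma|\nu_t)+\sum_j\vartheta_j(t)\Big(\int\varphi_j\,d(\sigma-\nu_t)\Big)^2$$

has the following property. If $\mathrm{KL}(\sigma|\nu_t)\le r_0$ and $\int e^{|x|}d\sigma\le M$, then one step towards $\nu_t$, with any $\gamma\in(0,1]$, gives

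$$\mathbb E\,L_t(\sigma')\le L_t(\sigma)-\tfrac\gamma4\,\mathscr S(\sigma,\nu_t).$$

At the target, a unit step linearizes to a random orthogonal projection in $L^2(\nu_t)$, as in the randomized Kaczmarz method (Strohmer and Vershynin, 2009). The correction is a finite-rank approximation of the squared norm that these projections decrease.

## 6. Conclusion and Perspectives

Slice matching reaches arbitrary targets at a polynomial rate when it follows an interpolation, and no density bound on the iterates is needed. The result has limits. Theorem 1 concerns a moving target and a horizon fixed in advance, and it assumes exact one-dimensional transport maps. The constant in its exponent is far from the lower bound. Theorem 3 covers unit steps, but its constant comes from a compactness argument. A polynomial rate for unit steps and arbitrary targets remains open, as does a version for finitely many particles.

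## Appendix A. Proofs of Section 3

**Proof of Lemma 1.** Let $X\sim\sigma$, and couple $\theta\cdot(X+\gamma n_P(X))$ with $T_\theta(\theta\cdot X)$. This gives

$$\mathscr F(\sigma',\nu)\le\mathscr F-\gamma\langle n_P,V\rangle_\sigma+\tfrac{\gamma^2}2\|n_P\|_\sigma^2 .$$

Now use $\mathbb E\,n_P=V$ and $\mathbb E\|n_P\|^2_\sigma=2\mathscr F$. ∎

**Proof of Lemma 2.** In the basis $P$, the chain rule reads

$$\mathscr H(\sigma)=\mathrm{KL}\Big(\sigma\,\Big|\bigotimes_i\sigma^{\theta_i}\Big)+\sum_i\mathrm{KL}(\sigma^{\theta_i}|g).$$

The step acts coordinatewise, so by data processing it does not increase the first term. Each marginal moves along the displacement interpolation towards $\nu^{\theta_i}$, along which $\mathrm{KL}(\cdot|g)$ is convex (McCann, 1997). Hence

$$\mathscr H(\sigma')\le\mathscr H(\sigma)-\gamma\sum_i\big[\mathrm{KL}(\sigma^{\theta_i}|g)-\mathrm{KL}(\nu^{\theta_i}|g)\big].$$

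The bracket equals $\mathrm{KL}(\sigma^{\theta_i}|\nu^{\theta_i})-\int u_{\theta_i}\,d(\nu^{\theta_i}-\sigma^{\theta_i})$. Average over $P$. ∎

**Proof of Proposition 1.** Here $u_\theta=0$, and $\mathscr F\le\mathscr S$ by the inequality $W_2^2(\cdot,g)\le2\,\mathrm{KL}(\cdot|g)$ of Talagrand (1996). Lemma 2 gives

$$\mathbb E\,\mathscr H(\sigma_K)+\sum_{k<K}\gamma_k\,\mathbb E\,\mathscr F(\sigma_k,\mathcal N)\le\mathscr H(\sigma_0).$$

So some $k\in[\lfloor K/2\rfloor,K)$ has $\mathbb E\,\mathscr F(\sigma_k,\mathcal N)\le2\mathscr H(\sigma_0)K^{\alpha-1}$. Apply Lemma 1 from $k$ to $K$, where the sum of the squared steps is at most 1. ∎

**Moments.** The coordinates of $X+n_P(X)$ in the basis $P$ have laws $\nu^{\theta_i}$. By convexity,

$$\mathrm M_4(\sigma')\le(1-\gamma)\mathrm M_4(\sigma)+\gamma d\,\mathrm M_4(\nu),\qquad \int e^{|x|}d\sigma'\le(1-\gamma)\int e^{|x|}d\sigma+\gamma d\int e^{\sqrt d|x|}d\nu. \tag{7}$$

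## Appendix B. Proof of Proposition 4

### B.1 Regular densities

Let $\nu$ be $B$-regular. The bound $\nu\ge1/B$ on $\mathbb B_{R+4}$ forces $R+4\le\sqrt{2\log B}$. Thus any power of $R+4$ depending only on $d$ is $\lesssim B$, and in particular $\mathrm M_4(\nu)\lesssim B$.

Projecting the identity $w\nu=\nabla\nu+x\nu$ gives

$$u_\theta'\,\nu^\theta=\big((\theta\cdot w)\nu\big)^\theta, \tag{8}$$

so $|u_\theta'|\le B$. Moreover, $u_\theta$ vanishes outside $[-R,R]$. On $[-R-3,R+3]$ we have $\nu^\theta\gtrsim1/B$ and $|(\log\nu^\theta)'|\lesssim B$. As $\nu^\theta$ has mass one, it follows that $\nu^\theta\lesssim B$ everywhere. Finally, $|\partial^a(1/\nu)|\lesssim B^{1+|a|}$ on $\mathbb B_{R+4}$ for $|a|\le d+2$.

Let $\mathscr H(\sigma)<\infty$ and $\mathrm M_4(\sigma)\lesssim B$. Set

$$m=\sigma-\nu,\quad G_\theta(y)=m(\theta\cdot x\le y),\quad \mathscr W=d\int\|G_\theta\|_{L^1}^2\,d\theta,\quad \mathsf h_\theta=\big\|\sqrt{\sigma^\theta}-\sqrt{\nu^\theta}\big\|_{L^2}.$$

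Then $\|G_\theta\|_{L^1}=W_1(\sigma^\theta,\nu^\theta)$, so $\mathscr W\le2\mathscr F$. Also $\|m^\theta\|_{L^1}\le2\mathsf h_\theta$ and $\mathsf h_\theta^2\le\mathrm{KL}(\sigma^\theta|\nu^\theta)$. We will use the splitting

$$m^\theta=2\sqrt{\nu^\theta}\big(\sqrt{\sigma^\theta}-\sqrt{\nu^\theta}\big)+\big(\sqrt{\sigma^\theta}-\sqrt{\nu^\theta}\big)^2. \tag{9}$$

Let $\Delta$ be the supremum of $|\int_{\theta\cdot x\le y}f\,dm|$ over all $\theta$, all $y$, and all $f$ with $|f|\le1$ and $\mathrm{Lip}(f)\le dB$.

### B.2 Weak closeness

**Lemma 3.**

(a) If $\varphi$ is smooth and supported in $\mathbb B_\rho$, then $|\int\varphi\,dm|\lesssim\rho^d\|\varphi\|_{C^{d+2}}\min(\mathscr W,\mathscr S)^{1/2}$.

(b) $W_2^2(\sigma,\nu)\lesssim B\mathscr F^{1/(14d)}$ and $\Delta\lesssim B^2\mathscr F^{1/(14d)}$.

*Proof.* (a) We have

$$|\hat\varphi(\xi)|\lesssim\rho^d\|\varphi\|_{C^{d+2}}(1+|\xi|)^{-d-2},\qquad |\hat m(r\theta)|\le\min(|r|\|G_\theta\|_{L^1},2\mathsf h_\theta).$$

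Integrate the product in polar coordinates.

(b) We may assume $0<\mathscr F\le1$. Let $\omega$ be the transport distance between $\sigma$ and $\nu$ for the cost $\min(|x-y|,1)$. Take a 1-Lipschitz function bounded by 1, cut it off at radius $1/r$, and mollify it at scale $r\le1$. Duality and (a) give $\omega\lesssim Br+r^{-2d-2}\sqrt{\mathscr F}$. The choice $r=\mathscr F^{1/(4d+6)}$ yields $\omega\lesssim B\mathscr F^{1/(7d)}$.

Since $z^2\le\min(z,1)^{1/2}(1+z)^2$, Cauchy–Schwarz gives $W_2^2\lesssim\sqrt{B\omega}$.

For $\Delta$, replace the indicator of the half-space by a ramp of width $\sqrt\omega$. The resulting integral is $\lesssim(B+\omega^{-1/2})\omega$. The slab carrying the ramp has $\nu$-mass $\lesssim B\sqrt\omega$. Testing against a $\omega^{-1/2}$-Lipschitz bump gives the same bound for its $\sigma$-mass. Hence $\Delta\lesssim B\sqrt\omega$. ∎

We say that $\sigma$ is *close* to $\nu$ if $\Delta\le c_dB^{-2}$, with $c_d$ small enough for the next lemma. Put $I=[-R-2,R+2]$.

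**Lemma 4.** Let $\sigma$ be close to $\nu$. For $y\in I$, we have $|e_\theta(y)|\le\min(1,CB|G_\theta(y)|)$, and $\nu^\theta$ varies by a factor at most 2 between $y$ and $T_\theta(y)$. The function $e_\theta$ is absolutely continuous on $I$, with

$$|e_\theta'|\lesssim B|m^\theta|+B^2\mathsf h_\theta .$$

For $y\notin I$, the segment from $y$ to $T_\theta(y)$ avoids $[-R,R]$. Finally,

$$\mathscr D:=d\int\!\!\int_Ie_\theta^2\,d\nu^\theta\,d\theta\le4\mathscr F .$$

*Proof.* We have $\int_y^{T_\theta(y)}\nu^\theta=G_\theta(y)$ and $|G_\theta|\le\Delta$. The bounds of B.1 give the first two claims. On $I$,

$$e_\theta'=\frac{m^\theta}{\nu^\theta\circ T_\theta}+\Big(\frac{\nu^\theta}{\nu^\theta\circ T_\theta}-1\Big),$$

and the last term is $O(B|e_\theta|)=O(B^2\mathsf h_\theta)$. The claim for $y\notin I$ follows from monotonicity of $T_\theta$.

Let $Q_\sigma,Q_\nu$ be the quantile functions of $\sigma^\theta,\nu^\theta$. With oriented integrals, Fubini's theorem gives

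$$\int_0^1\!\!\int_{Q_\sigma(u)}^{Q_\nu(u)}\Phi(y,Q_\nu(u))\,dy\,du=\int_{\mathbb R}\int_y^{T_\theta(y)}\Phi(y,z)\,\nu^\theta(z)\,dz\,dy. \tag{10}$$

For $\Phi=z-y$, the left side is $\frac12W_2^2(\sigma^\theta,\nu^\theta)$, and the right side is at least $\frac14\int_Ie_\theta^2\,d\nu^\theta$. ∎

In particular,

$$|V|\lesssim B\int\|G_\theta\|_\infty\,d\theta\lesssim B\sqrt{\mathscr S}\quad\text{on }\mathbb B_{R+2}. \tag{11}$$

### B.3 High frequencies

Fix a smooth even function $\eta$ supported in $\mathbb B_1$, with integral 1 and vanishing moments of orders $1,\dots,d$. Then $|1-\hat\eta(\xi)|\lesssim\min(1,|\xi|^{d+1})$. For $\ell\in(0,1]$, put

$$\eta_\ell=\ell^{-d}\eta(\cdot/\ell),\qquad V_\ell=V*\eta_\ell\ \text{ on }\mathbb B_{R+1},\qquad[\varphi]_\ell=\max_{|a|\le d+2}\ell^{|a|}\|\partial^a\varphi\|_\infty .$$

**Lemma 5.** Let $\sigma$ be close to $\nu$, and let $\varphi$ be a smooth vector field supported in $\mathbb B_{R+1}$. Set $\Delta(\varphi)=\sup_{\theta,y}|\int_{\theta\cdot x\le y}\theta\cdot\varphi\,dm|$. Then

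$$\Big|\int(V-V_\ell)\cdot\varphi\,dm\Big|\lesssim\big(B\Delta(\varphi)+B^3\sqrt\ell\,[\varphi]_\ell\big)\,\mathscr S .$$

*Proof.* Let $q=\varphi m-\eta_\ell*(\varphi m)$. The projection $(\theta\cdot q)^\theta$ is supported in $I$ and has mass zero, so its primitive $D_\theta$ is supported in $I$. Integrating by parts,

$$\int(V-V_\ell)\cdot\varphi\,dm=\int V\cdot q\,dx=-d\int\!\!\int_Ie_\theta'D_\theta\,dy\,d\theta .$$

By Lemma 4, (9) and $\nu^\theta\lesssim B$,

$$\int_I|e_\theta'D_\theta|\lesssim B\,\mathsf h_\theta^2\|D_\theta\|_\infty+B^3\,\mathsf h_\theta\|D_\theta\|_{L^2}. \tag{12}$$

Convolution commutes with projection, so $\|D_\theta\|_\infty\lesssim\Delta(\varphi)$. By Plancherel's formula in polar coordinates,

$$\int\|D_\theta\|^2_{L^2}\,d\theta\lesssim\int\frac{|1-\hat\eta(\ell\xi)|^2}{|\xi|^{d+1}}\,|\widehat{\varphi m}|^2\,d\xi\lesssim\ell^{d+1}\int\frac{|\widehat{\varphi m}|^2}{(1+\ell|\xi|)^{d+1}}\,d\xi .$$

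Multiplication by a function is bounded on the Sobolev space $H^{-(d+1)/2}$ by a constant times its $C^{d+2}$ norm (Leibniz's rule, interpolation and duality). After rescaling by $\ell$, the last expression is therefore

$$\lesssim[\varphi]_\ell^2\,\ell^{d+1}\int\frac{|\hat m|^2}{(1+\ell|\xi|)^{d+1}}\,d\xi\lesssim[\varphi]_\ell^2\,\ell\int\mathsf h_\theta^2\,d\theta\lesssim[\varphi]_\ell^2\,\ell\,\mathscr S ,$$

where we used $|\hat m(r\theta)|\le2\mathsf h_\theta$. Integrate (12) and apply Cauchy–Schwarz. ∎

### B.4 Low frequencies and conclusion

Assume $\mathscr F\le\mathscr F_*$. By Lemma 3(b), $\sigma$ is close to $\nu$.

Let $\varphi$ be a smooth vector field supported in $\mathbb B_{R+1}$. Apply Lemma 5 with $\ell=1$ and $\Delta(\varphi)\le2\|\varphi\|_\infty$, and bound $\int V_1\cdot\varphi\,dm$ by Lemma 3(a) and (11). This gives $|\int V\cdot\varphi\,dm|\lesssim B^3\|\varphi\|_{C^{d+2}}\mathscr S$. Since $\nu=\sigma-m$,

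$$\Big|\int V\cdot\varphi\,d\nu\Big|\lesssim B^3\|\varphi\|_{C^{d+2}}\big(\|V\|_\sigma+\mathscr S\big). \tag{13}$$

The coefficient of $\mathscr S$ in (13) is large, and we now improve it. Let $\ell\le1/B$, $x\in\mathbb B_R$ and $|a|\le d+2$. Apply (13) to $\partial^a\eta_\ell(x-\cdot)/\nu$ times a coordinate vector. This field has $C^{d+2}$ norm $\lesssim B\ell^{-3d-4}$, so

$$\|V_\ell\|_{C^{d+2}(\mathbb B_R)}\lesssim B^4\ell^{-3d-4}\big(\|V\|_\sigma+\mathscr S\big).$$

For $B$-admissible $v$, Lemma 3(a) then yields

$$\Big|\int V_\ell\cdot v\,dm\Big|\lesssim B^{d+8}\ell^{-3d-4}\sqrt{\mathscr F}\,\big(\|V\|_\sigma+\mathscr S\big)\le\ell^{-10d}\sqrt{\mathscr F}\,\big(\|V\|_\sigma+\mathscr S\big).$$

Write

$$\int V\cdot v\,d\nu=\int V\cdot v\,d\sigma-\int V_\ell\cdot v\,dm-\int(V-V_\ell)\cdot v\,dm,$$

and use Lemma 5 with $[v]_\ell\le B$ and $\Delta(v)\le B\Delta$. We obtain

$$\Big|\int V\cdot v\,d\nu\Big|\lesssim\big(B+\ell^{-10d}\sqrt{\mathscr F}\big)\|V\|_\sigma+\big(B^4\sqrt\ell+B^4\mathscr F^{1/(14d)}+\ell^{-10d}\sqrt{\mathscr F}\big)\mathscr S .$$

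First choose $\ell$ to be a small multiple of $B^{-12}$, and then $\mathscr F_*$ to be a small multiple of $B^{-242d}$. The coefficient of $\mathscr S$ becomes at most $1/(8B^2)$. ∎

## Appendix C. Proof of Theorem 2

### C.1 Proof of Proposition 5

*Inequality (5).* Let $j_\theta=((\theta\cdot v_t)\nu_t)^\theta$, which is supported in $[-R,R]$. By (2),

$$j_\theta'=-\partial_t\nu_t^\theta\le\beta\nu_t^\theta .$$

The quantile function of $\nu_t^\theta$ satisfies $\partial_tQ_\nu=(j_\theta/\nu_t^\theta)\circ Q_\nu$, so $|\partial_tQ_\nu|\le B$. By (10) and Lemma 4,

$$\partial_t\tfrac12W_2^2(\sigma^\theta,\nu_t^\theta)=\int_I\int_y^{T_\theta(y)}j_\theta(z)\,dz\,dy=\int_Ie_\theta j_\theta\,dy+\int_I\int_y^{T_\theta(y)}(T_\theta(y)-z)\,j_\theta'(z)\,dz\,dy .$$

Whatever the sign of $e_\theta(y)$, the last inner integral integrates $j_\theta'$ against a positive measure of mass $e_\theta(y)^2/2$. It is therefore at most $\beta e_\theta(y)^2\nu_t^\theta(y)$. Averaging over $\theta$ gives

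$$\partial_t\mathscr F\le\int V\cdot v_t\,d\nu_t+\beta\mathscr D .$$

Apply Proposition 4 and $\mathscr D\le4\mathscr F$.

*Inequality (6).* We have $\int u_\theta\,d(\nu^\theta-\sigma^\theta)=\int_Iu_\theta'G_\theta\,dy$. On $I$,

$$G_\theta=e_\theta\,\nu^\theta\,\big(1+O(B|e_\theta|)\big).$$

By (8) and Lemma 2, every $\sigma$ close to $\nu$ thus satisfies

$$\mathbb E\,\mathscr H(\sigma')\le\mathscr H(\sigma)-\gamma\mathscr S+\gamma\int V\cdot w\,d\nu+C\gamma B^2\mathscr D. \tag{14}$$

Apply Proposition 4 to $w$. ∎

### C.2 The supermartingale argument

Since $\gamma_0=1$, (7) gives $\mathrm M_4(\sigma_k)\lesssim B$ for all $k\ge1$. Hence $\mathscr F(\sigma_k,\nu_t)\lesssim B$. We may assume $K\ge CB/\sqrt{\mathscr F_*}$ with $C$ large, because otherwise this bound already proves the theorem.

For $K\le k\le2K$, put

$$t_k=\frac{k-K}K,\qquad F_k=\mathscr F(\sigma_k,\nu_{t_k}),\qquad \bar\gamma=K^{-\alpha},\qquad L_k=F_k+\frac{\mathscr H(\sigma_k)}{B^2\bar\gamma K}.$$

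For $K\le k<2K$ we have $\gamma_k\in[\bar\gamma/2,\bar\gamma]$, and $\bar\gamma^2\le1/K$.

For fixed $\sigma$, the bound $|\partial_tQ_\nu|\le B$ shows that $\sqrt{\mathscr F}$ and $\|V\|_\sigma$ are $CB$-Lipschitz in $t$. The continuity equation gives $|\partial_t\log\nu_t|\lesssim B^2$, so $\mathscr S$ is $CB^2$-Lipschitz in $t$.

Suppose that $F_k\le\mathscr F_*/4$. Then $\mathscr F(\sigma_k,\nu_t)\le\mathscr F_*$ on $[t_k,t_{k+1}]$. Let tildes denote quantities evaluated at $(\sigma_k,\nu_{t_{k+1}})$. We have $\tilde F\le F_k+CB/K$, and integrating (5) gives the finer bound

$$\tilde F\le\Big(1+\frac{4\beta}K\Big)F_k+\frac{CB}K\|\tilde V\|_{\sigma_k}+\frac{\tilde{\mathscr S}}{8B^2K}+\frac{CB^2}{K^2}.$$

Conditionally on the first $k$ bases, Lemma 1 and (6) give

$$\mathbb E_kF_{k+1}\le\Big(1+\frac1K\Big)\tilde F-\frac{\bar\gamma}2\|\tilde V\|^2_{\sigma_k},$$

$$\frac{\mathbb E_k\mathscr H(\sigma_{k+1})-\mathscr H(\sigma_k)}{B^2\bar\gamma K}\le-\frac{\tilde{\mathscr S}}{4B^2K}+\frac CK\big(\|\tilde V\|_{\sigma_k}+\tilde F\big).$$

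In the sum, the total coefficient of $\tilde{\mathscr S}$ is nonpositive. Young's inequality absorbs the terms linear in $\|\tilde V\|_{\sigma_k}$. Therefore

$$\mathbb E_kL_{k+1}\le\Big(1+\frac{C+8\beta}K\Big)L_k+\frac{CB^2}{\bar\gamma K^2}\qquad\text{on }\{F_k\le\mathscr F_*/4\}.$$

Let $\tau$ be the first $k\ge K$ with $F_k>\mathscr F_*/4$. Iterating up to $\tau\wedge2K$ and using Proposition 1,

$$\mathbb E\,L_{\tau\wedge2K}\lesssim B^{8d+2}(1+\mathscr H(\sigma_0))\,K^{-(1-\alpha)} .$$

On $\{\tau\ge2K\}$ we have $F_{2K}\le L_{\tau\wedge2K}$. On $\{\tau<2K\}$ we have $F_{2K}\lesssim B\lesssim(B/\mathscr F_*)L_\tau$. Since $250d+3\le252d$, the theorem follows. ∎

## Appendix D. Proof of the Main Result

### D.1 Proof of Proposition 3

**Densities.** Put $\Gamma(x)=(s+|x|)^{-d-1}\mathbf 1_{\mathbb B_2}(x)$ and $A=\mu*\Gamma\le s^{-d-1}$. The normalizing factor of $\kappa$ is of order $s$, so

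$$|\partial^a\kappa|\lesssim s^{1-|a|}\Gamma,\qquad s\Gamma\lesssim\kappa+s .$$

We have $1-p\ge s$, $Z\gtrsim1$, and $\mathcal N\gtrsim s^3$ on $\mathbb B_{R+4}$. On this ball, therefore,

$$\nu_t\gtrsim s^4(1+pA),\qquad|\partial^a\nu_t|\lesssim s^{-|a|}(1+pA). \tag{15}$$

It follows that $|\partial^a\nu_t|\lesssim s^{-5|a|}\nu_t$ there. Outside $\mathbb B_R$ we have $\nu_t=\mathcal N$. Hence each $\nu_t$ is $Cs^{-6}$-regular. Also,

$$\partial_t\nu_t\ge-p'\chi\mathcal N\ge-\frac{p'}{1-p}\,\nu_t\ge-d\log(1/s)\,\nu_t .$$

**Velocities.** For a smooth radial function $f$ of integral zero, the field

$$J[f](x)=x\int_0^1f(rx)\,r^{d-1}dr$$

has divergence $f$. It vanishes outside any centered ball containing the support of $f$. Fix a smooth radial probability density $\rho$ supported in $\mathbb B_1$, and set

$$J(x)=J[\chi\mathcal N-Z\rho](x)+Z\int\!\!\int_0^1z\,\rho(x-rz)\,dr\,d\mu(z)-Z\,(\mu*J[\kappa-\rho])(x).$$

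The middle term has divergence $Z(\rho-\mu*\rho)$. Thus $\operatorname{div}J=\chi\mathcal N-Z\mu*\kappa$, and $J$ is supported in $\mathbb B_R$. The continuity equation holds with $v_t=p'J/\nu_t$.

Since $\int_0^1s(s+r|x|)^{-d-1}r^{d-1}dr\lesssim(s+|x|)^{-d}$, we have $|\partial^aJ[\kappa-\rho]|\lesssim s^{-|a|}\Gamma$. Hence $|\partial^aJ|\lesssim s^{-|a|}(R+A)$. By (15),

$$|\partial^av_t|\lesssim s^{-4-5|a|}\,p'\Big(R+\frac A{1+pA}\Big)\le s^{-4-5|a|}\,p'\big(R+A^{1/d}p^{-(1-1/d)}\big).$$

Now $p\ge t^d/2$, $p'\le d\,t^{d-1}\log(1/s)$ and $A^{1/d}\le s^{-3/2}$. So $|\partial^av_t|\lesssim s^{-6-5|a|}$, and $v_t$ is $Cs^{-6}$-admissible.

**Approximation.** The measure $(1-(1-s)\chi)\mathcal N$ has mass and second moment $\lesssim s+e^{-(R-1)^2/4}\lesssim s$. Moreover, $W_2^2(\mu*\kappa,\mu)\le\mathrm M_2(\kappa)\lesssim s$. Convexity of $W_2^2$ gives $W_2^2(\nu_1,\mu)\lesssim s$. ∎

### D.2 Proofs of Theorem 1 and Corollary 1

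Take $B=Cs^{-6}$ and note that $K^{-(1-\alpha)}=(2s)^{1700d}$. Theorem 2 gives

$$\mathbb E\,\mathscr F(\sigma_{2K},\nu_1)\lesssim(1+\mathscr H(\sigma_0))\,s^{188d}.$$

By Lemma 3(b) and Jensen's inequality,

$$\mathbb E\,W_2^2(\sigma_{2K},\nu_1)\lesssim(1+\mathscr H(\sigma_0))\,s^{188/14-6}\le(1+\mathscr H(\sigma_0))\,s .$$

Proposition 3 and the triangle inequality prove Theorem 1.

For the corollary, let $\rho=K^{b/q}$. Projecting $\mu$ onto $\mathbb B_\rho$ costs at most $\mathrm M_q(\mu)\rho^{2-q}$ in $W_2^2$. The step (1) commutes with dilations, and dilating $\sigma_0$ by $1/\rho$ increases $\mathscr H$ by at most $d\log\rho$. By Theorem 1, the remaining error is $\lesssim\rho^2(1+\mathscr H(\sigma_0)+\log\rho)K^{-b}$. ∎

### D.3 Proof of Proposition 2

The use of orthogonal polynomials on the ball follows Logan and Shepp (1975) and Maiorov (1999).

Let $\lambda$ be uniform on $\mathbb B_1$. Let $\mathcal V$ be the space of polynomials of degree at most $n$ that are orthogonal in $L^2(\lambda)$ to all lower degrees. Its dimension is $D=\binom{n+d-1}{d-1}$. Choose $1\le n\lesssim M^{1/(d-1)}$ with $D\ge2M$.

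For $f\in\mathcal V$, the conditional expectation $\mathbb E_\lambda[f\,|\,\theta\cdot X=y]$ is a polynomial in $y$ of degree at most $n$, orthogonal to all lower degrees. It therefore lies in a one-dimensional space. Consequently, all $M$ projections of $f\lambda$ vanish for $f$ in a subspace $\mathcal V_0$ of dimension at least $D/2$.

Let $f$ be a standard Gaussian element of $\mathcal V$, independent of the directions. Obtain $f'$ by changing the sign of its component in $\mathcal V_0$. Given the directions, $f'$ has the same law as $f$.

We next bound $\|f\|_\infty$. The measure $\lambda$ is a projection of the uniform measure on $\mathbb S^{d+1}$. On that sphere, the polynomials of degree at most $n$ form a rotation-invariant space of dimension $\lesssim n^{d+1}$. Its reproducing kernel equals this dimension on the diagonal, so $\operatorname{Var}f(x)\lesssim n^{d+1}$.

Polynomials $q$ of degree at most $n$ satisfy $\|\nabla q\|_\infty\le n^2\|q\|_\infty$ on $\mathbb B_1$ (Kellogg, 1928). This implies $\|q\|_\infty\lesssim n\|q\|_{L^{2d}(\lambda)}$. Hence $\mathbb E\|f\|_\infty\lesssim n^2\sqrt D$.

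Take $A=Cn^2\sqrt D$ with $C$ large. With probability at least $1/4$,

$$\|f\|_\infty\le A,\qquad\|f'\|_\infty\le A,\qquad\|f-f'\|_\lambda^2\ge D/2 .$$

Define $\mu_f=(1+f/A)\lambda$ when $\|f\|_\infty\le A$, and $\mu_f=\lambda$ otherwise. On the event above, $\mu_f$ and $\mu_{f'}$ produce the same observations. Testing against $f-f'$ gives

$$W_1(\mu_f,\mu_{f'})\ge\frac{D}{4n^2A^2}\gtrsim n^{-6}.$$

By the triangle inequality, the risk averaged over $f$ is $\gtrsim n^{-6}$. ∎

## Appendix E. Proofs of Section 5

Here constants may depend on the path and on $M$. We enlarge $B$ so that $\mathrm M_4(\sigma)\le B$. We write $o(1)$ for quantities that tend to zero with $\mathrm{KL}(\sigma|\nu)$, uniformly in $\nu=\nu_t$, $\theta$ and $\gamma$. In particular, $\|m\|_{L^1}$, $\Delta$ and $\mathsf h_\theta$ are $o(1)$.

The slices $\nu^\theta$ are comparable to $g$ uniformly. Such measures satisfy a log-Sobolev inequality (Holley and Stroock, 1987), hence $W_2^2(\cdot,\nu^\theta)\le C\,\mathrm{KL}(\cdot|\nu^\theta)$ (Otto and Villani, 2000). The same holds for $\nu$ itself. Thus $\mathscr W\lesssim\mathscr S\lesssim\mathrm{KL}(\sigma|\nu)$.

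### E.1 Relative entropy decreases up to a weak error

**Lemma 6.** There is $C_1>0$ such that, when $\mathrm{KL}(\sigma|\nu)$ is small enough,

$$\mathbb E\,\mathrm{KL}(\sigma'|\nu)\le\mathrm{KL}(\sigma|\nu)-\tfrac\gamma2\mathscr S+\gamma C_1\mathscr W .$$

*Proof.* Let $U=\log(\nu/\mathcal N)$ and $\mathscr G=\int\|G_\theta\|_\infty^2\,d\theta$. We have $\mathrm{KL}(\sigma|\nu)=\mathscr H(\sigma)-\int U\,d\sigma$.

By Lemma 4, the segment from $x$ to $x+\gamma n_P(x)$ can meet $\mathbb B_R$ only if every $\theta_i\cdot x$ lies in $I$. In that case $|n_P(x)|^2\lesssim\sum_i\|G_{\theta_i}\|_\infty^2$. Expanding $U$ to second order and using (14),

$$\mathbb E\,\mathrm{KL}(\sigma'|\nu)\le\mathrm{KL}(\sigma|\nu)-\gamma\mathscr S-\gamma\int V\cdot w\,dm+C\gamma\mathscr G .$$

For a small fixed $\ell$, Lemma 5, Lemma 3(a) and (11) give

$$\Big|\int V\cdot w\,dm\Big|\le\frac{\mathscr S}8+C\sqrt{\mathscr G\mathscr S}\le\frac{\mathscr S}4+C\mathscr G .$$

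By (9), $G_\theta$ varies by at most $C\sqrt r\,\mathsf h_\theta+\mathsf h_\theta^2$ on an interval of length $r$. Hence

$$\|G_\theta\|_\infty\le r^{-1}\|G_\theta\|_{L^1}+(C\sqrt r+o(1))\,\mathsf h_\theta .$$

Taking $r$ small completes the proof. ∎

### E.2 A corrector for the linearized step

Call $\varphi$ a *test function* if $\varphi(x)=d\int\!\int_0^{\theta\cdot x}h_\theta(y)\,dy\,d\theta$ with $h\in C_c^\infty(\mathbb S^{d-1}\times\mathbb R)$. Its derivatives are bounded. Put

$$b_\theta(y)=\mathbb E_\nu[\theta\cdot\nabla\varphi(X)\,|\,\theta\cdot X=y].$$

Since $\nu=e^U\mathcal N$ with $U$ smooth and compactly supported, $b_\theta$ is bounded and Lipschitz in $(t,y)$, uniformly in $\theta$.

The definitions of $G_\theta$ and $\mathscr W$ extend to any signed measure $m$ with mass zero and finite first moment. For such $m$, set

$$X(\varphi)=\int\varphi\,dm,\qquad Y_P(\varphi)=\sum_i\int b_{\theta_i}G_{\theta_i}\,dy .$$

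Both $X^2$ and $\mathbb E\,Y_P^2$ are at most $C_\varphi\mathscr W(m)$. Given test functions $\varphi_j$ and weights $\vartheta_j(t)\ge0$, define

$$\mathscr Q_t(m)=\sum_j\vartheta_j(t)X(\varphi_j)^2,\qquad\mathscr L_t(m)=\sum_j\vartheta_j(t)\,\mathbb E\big[2X(\varphi_j)Y_P(\varphi_j)+Y_P(\varphi_j)^2\big].$$

For a polynomial $f$ with $\int f\,d\mathcal N=0$, write $(f\mathcal N)^\theta=f_\theta\,g$ and $\mathscr S_2(f)=d\int\|f_\theta\|_g^2\,d\theta$.

**Lemma 7.** For every $\delta>0$, there are finitely many test functions and smooth weights such that, for all $t$ and all such $f$,

$$\mathscr L_t(f\mathcal N)\le-\mathscr W(f\mathcal N)+\delta\,\mathscr S_2(f).$$

*Proof.* First fix $\nu=\nu_t$. Let $\mathcal E$ be the Hilbert space with norm $\|z\|^2=d\iint z_\theta^2\,d\nu^\theta d\theta$. Define the contraction $\mathcal A:L^2(\nu;\mathbb R^d)\to\mathcal E$ and its adjoint by

$$(\mathcal Av)_\theta(y)=\mathbb E_\nu[\theta\cdot v(X)\,|\,\theta\cdot X=y],\qquad \mathcal A^*z(x)=d\int z_\theta(\theta\cdot x)\,\theta\,d\theta .$$

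To $m=f\mathcal N$ associate $z_\theta=G_\theta/\nu^\theta$. By Cauchy–Schwarz, $\|z\|^2\ge\mathscr W(m)$. There is a polynomial field $v$ with $f\mathcal N=\operatorname{div}(v\mathcal N)$. Hence $z=\mathcal A(v\mathcal N/\nu)$ lies in the range of $\mathcal A$.

Expand $f_\theta=\sum_{j\ge1}c_j(\theta)H_j$ in orthonormal Hermite polynomials. Each $c_j(\theta)=\int H_j(\theta\cdot x)f\,d\mathcal N$ is a polynomial of degree at most $j$ in $\theta$, and

$$G_\theta=-g\sum_{j\ge1}j^{-1/2}c_j(\theta)H_{j-1}.$$

The terms with $j\le n$ lie in a finite-dimensional space. The others contribute $O(\mathscr S_2/n)$ in squared norm. Therefore $\mathcal C=\{z:\mathscr S_2(f)\le1\}$ is precompact in $\mathcal E$.

Let $N_P(x)=\sum_iz_{\theta_i}(\theta_i\cdot x)\theta_i$. Then $\mathbb E\,N_P=\mathcal A^*z$ and, by orthogonality of the basis, $\mathbb E\|N_P\|_\nu^2=\|z\|^2$. If $\varphi$ corresponds to $h$, then

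$$\nabla\varphi=\mathcal A^*h,\qquad X(\varphi)=-\langle h,z\rangle,\qquad Y_P(\varphi)=\langle h,\mathcal AN_P\rangle .$$

With unit weights and $\mathsf M=\sum_jh_j\otimes h_j$, we thus have

$$\mathscr L_t=-2\langle z,\mathsf M\mathcal A\mathcal A^*z\rangle+\mathbb E\langle\mathcal AN_P,\mathsf M\mathcal AN_P\rangle. \tag{16}$$

Consider the right side for $\mathsf M_\lambda=(\mathcal A\mathcal A^*+\lambda)^{-1}$. Since $\mathcal A^*\mathsf M_\lambda\mathcal A\preceq\mathrm{Id}$, it is at most

$$-\|z\|^2+2\lambda\langle z,\mathsf M_\lambda z\rangle .$$

As $\lambda\to0$, the contractions $\lambda\mathsf M_\lambda$ tend strongly to zero on the closure of the range of $\mathcal A$, hence uniformly on $\mathcal C$. Fix $\lambda$ so that the last term is at most $\delta/3$ on $\mathcal C$.

Let $\Pi_N$ be orthogonal projections onto increasing finite-dimensional subspaces of $C_c^\infty$ with dense union. The operators $\Pi_N\mathsf M_\lambda\Pi_N$ have the form $\sum_jh_j\otimes h_j$. Their quadratic forms (16) are uniformly bounded, and converge pointwise to that of $\mathsf M_\lambda$ by dominated convergence. So they converge uniformly on $\mathcal C$. By homogeneity, the claim holds at time $t$ with $2\delta/3$ in place of $\delta$.

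For these fixed test functions, $|\mathscr L_{t'}-\mathscr L_t|\lesssim|t'-t|\,\mathscr W\lesssim|t'-t|\,\mathscr S_2$. The claim therefore holds in a neighborhood of $t$. A finite smooth partition of unity on $[0,1]$ provides the weights. ∎

### E.3 Proof of Proposition 6

Fix $\delta>0$, take the corrector of Lemma 7, and return to $m=\sigma-\nu$.

**Replacing $m$ by a polynomial.** Let $f$ be the polynomial of degree at most $n$ such that $f\mathcal N$ and $m$ have the same moments up to order $n$. Then

$$f_\theta=\sum_{j\le n}\Big(\int H_j\,dm^\theta\Big)H_j .$$

The first term of (9) is $g$ times a function of $L^2(g)$ norm at most $C\mathsf h_\theta$. The second is nonnegative, has mass $\mathsf h_\theta^2$, and is bounded by $\sigma^\theta+\nu^\theta$. By Hölder's inequality and the exponential moment bound, its absolute moments up to order $n$ are at most $C_n\mathsf h_\theta^{3/2}$. For fixed $n$, it follows that

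$$\mathscr S_2(f)\le(C_2+o(1))\,\mathscr S,$$

where $C_2$ is independent of $n$ and $\delta$.

Let $\psi$ be 1-Lipschitz with $\psi(0)=0$, and let $\psi_n$ be its Hermite truncation at degree $n$. Then $\|\psi-\psi_n\|_g\le n^{-1/2}$ and $|\psi-\psi_n|\le C_n(1+|y|)^n$. By (9) again,

$$\Big|\int\psi\,d(m-f\mathcal N)^\theta\Big|=\Big|\int(\psi-\psi_n)\,dm^\theta\Big|\le\big(Cn^{-1/2}+o(1)\big)\mathsf h_\theta .$$

Hence $\mathscr W(m-f\mathcal N)\le(C/n+o(1))\mathscr S$. The quadratic form $\mathscr L_t$ is bounded for the norm $\sqrt{\mathscr W}$. Choose $n$ large depending on $\delta$, and then $\mathrm{KL}(\sigma|\nu)$ small. Lemma 7 yields

$$\mathscr L_t(m)\le-\mathscr W+(C_2+1)\,\delta\,\mathscr S. \tag{17}$$

**Replacing the step by its linearization.** For a test function $\varphi$, Taylor's formula gives

$$\int\varphi\,d(\sigma'-\sigma)=\gamma\sum_i\Big[\int(\theta_i\cdot\nabla\varphi)\,e_{\theta_i}(\theta_i\cdot x)\,d\sigma+O\big(W_2^2(\sigma^{\theta_i},\nu^{\theta_i})\big)\Big].$$

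The bounded function $\theta\cdot\nabla\varphi(x)-b_\theta(\theta\cdot x)$ has conditional mean zero given $\theta\cdot x$ under $\nu$. Its conditional mean under $\sigma$ therefore has $L^1(\sigma)$ norm $O(\|m\|_{L^1})$, and so has $L^2(\sigma)$ norm $o(1)$. Thus replacing $\theta\cdot\nabla\varphi$ by $b_\theta$ costs $o(1)\,W_2(\sigma^\theta,\nu^\theta)$.

Taylor's formula for a primitive of $b_\theta$ gives

$$\int b_\theta e_\theta\,d\sigma^\theta=\int b_\theta G_\theta\,dy+O\big(W_2^2(\sigma^\theta,\nu^\theta)\big).$$

Altogether,

$$\int\varphi\,d(\sigma'-\sigma)=\gamma\big(Y_P(\varphi)+\rho_P\big),\qquad\mathbb E\,\rho_P^2=o(1)\,\mathscr S .$$

Expand the squares in $\mathscr Q_t(\sigma'-\nu)$, and use $\gamma^2\le\gamma$ and (17):

$$\mathbb E\,\mathscr Q_t(\sigma'-\nu)\le\mathscr Q_t(m)-\gamma\mathscr W+\gamma\big((C_2+1)\delta+o(1)\big)\mathscr S .$$

Choose $\delta=1/(8C_1(C_2+1))$, multiply by $C_1$, and add Lemma 6. The function $L_t=\mathrm{KL}(\cdot|\nu_t)+C_1\mathscr Q_t(\cdot-\nu_t)$ has the required property. ∎

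### E.4 Proof of Theorem 3

By (7), the exponential moments of all iterates are bounded by a deterministic constant. Apply Proposition 6 with this constant. We have

$$\mathrm{KL}(\sigma|\nu_t)\le L_t(\sigma)\lesssim\mathrm{KL}(\sigma|\nu_t).$$

(i) We may assume that $K$ is large. Since $\partial_t\mathrm{KL}(\sigma|\nu_t)=-\int\partial_t\log\nu_t\,d(\sigma-\nu_t)$, Lemma 3(a) and the definition of $\mathscr Q_t$ give $|\partial_tL_t(\sigma)|\lesssim\sqrt{\mathscr W}$. Moreover, $\sqrt{\mathscr W}$ is bounded and Lipschitz in $t$.

Write $L_k=L_{k/K}(\sigma_k)$ and $\tilde{\mathscr S}=\mathscr S(\sigma_k,\nu_{(k+1)/K})$. Let $\tau$ be the first $k$ with $L_k>r_0/2$. For $k<\tau$, Proposition 6 applies with the target $\nu_{(k+1)/K}$, and

$$\mathbb E_kL_{k+1}\le L_k+\frac CK\sqrt{\tilde{\mathscr S}}+\frac C{K^2}-\frac\gamma4\tilde{\mathscr S}\le L_k+\frac C{\gamma K^2}.$$

Thus $\mathbb E\,L_{\tau\wedge K}\le L_0+C/(\gamma K)$. It remains to note that

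$$\min\{r_0/2,\mathrm{KL}(\sigma_K|\nu_1)\}\le L_{\tau\wedge K}.$$

Both $W_2^2(\sigma_K,\nu_1)$ and $\|\sigma_K-\nu_1\|_{L^1}^2$ are $\lesssim\min\{1,\mathrm{KL}(\sigma_K|\nu_1)\}$, by the transport inequality, Pinsker's inequality and the moment bound.

(ii) Let $\tau$ be the first $k$ with $L_0(\sigma_k)>r_0$. By Proposition 6,

$$L_0(\sigma_{k\wedge\tau})+\frac\gamma4\sum_{j<k\wedge\tau}\mathscr S(\sigma_j,\nu_0)$$

is a nonnegative supermartingale. Hence $\mathbb P(\tau<\infty)\le L_0(\sigma_0)/r_0$, and the series converges almost surely on $\{\tau=\infty\}$. On that event, $\mathscr F(\sigma_k,\nu_0)\lesssim\mathscr S(\sigma_k,\nu_0)\to0$. Lemma 3(b) then gives $W_2(\sigma_k,\nu_0)\to0$. ∎
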